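# Zero-Error Certificates That Nearly Match Bagging against Data Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Cao, and Gong certified bagging against data poisoning. Their classifier votes over all $n^k$ subsamples of size $k$ from $n$ training examples, so its certificate is estimated by sampling and can be wrong. Partition ensembles have certificates that are never wrong, but they certify less at the same vote gap.

We show that this loss can be made arbitrarily small. For every $\varepsilon>0$ and every deterministic base learner, we construct a weighted ensemble of $n^{1+o(1)}k^{O(1)}2^{\mathrm{poly}(1/\varepsilon)}$ base classifiers whose certificate is that of bagging with the vote gap reduced by $\varepsilon$. For fixed $\varepsilon$, the construction takes polynomial time. It uses a public random seed and, on any fixed dataset, declines to certify with probability at most $\varepsilon$. Every certificate it issues is correct, whatever the seed. For unanimous votes, large $k$, and small $\varepsilon$, it certifies about $0.69\,n/k$ modified examples, against $0.25\,n/k$ for Deep Partition Aggregation and Finite Aggregation.

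We also prove three lower bounds for plurality votes over subsamples that almost always contain $k$ distinct examples. No choice of subsamples improves on bagging's worst-case gap requirement. For $n\ge k^2/\varepsilon$, coming within $\varepsilon$ of that requirement at all dataset sizes between $n/2$ and $n$ takes $2^{\Omega(\min\{k,1/\varepsilon\})}$ base classifiers. Certificates that count changed members of a fixed list of classifiers asymptotically cannot exceed $\ln(3/2)\,n/k$.

## 1 Introduction

An attacker who can modify, delete, or insert training examples can change what a learnt classifier predicts. A certified defense attaches to each prediction a *certified poisoning size*, a number of poisoned examples that provably cannot change it.

Two families of certified defenses treat the base learner as a black box. The first is bagging (Breiman, 1996), analyzed by Jia et al. (2020). If the top label leads by a fraction $\Delta$ of the votes, bagging withstands about $-\ln(1-\Delta/2)\,n/k$ poisoned examples. The second family distributes the examples among a fixed list of base classifiers by hashing. It includes Deep Partition Aggregation (DPA; Levine and Feizi, 2021), Finite Aggregation (FA; Wang et al., 2022), and hash bagging (Chen et al., 2022).

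Each family lacks something that the other has. The bagging vote has exponentially many terms, so Jia et al. estimate it by Monte Carlo. Their failure probability can be made small, but it stays positive and must be shared among all testing examples. DPA and FA have no such error. However, with the same average subsample size and the same gap, they certify at most $\frac{\Delta}{4}\cdot\frac nk$ and $\frac{\Delta}{2+2\Delta}\cdot\frac nk$ modifications, respectively.

We ask how much of bagging's guarantee survives when the ensemble must be small and the certificate must never be wrong.

Our first result is that almost all of it survives, for every deterministic base learner. In a partition, an inserted example spoils the subsample it joins. In bagging, it only adds new subsamples to the old ones. We reproduce the second behavior with a sparse family of subsamples, built from paths in a random graph near its percolation threshold. The use of such paths is adapted from the Chosen Path method of Christiani and Pagh (2017). The main difficulty is to verify, in polynomial time, that the family behaves well under *every* attack, including attacks that depend on the seed.

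Our second result describes the limits of this approach, for plurality votes over subsamples of $k$ distinct examples. Bagging's formula cannot be beaten by choosing the subsamples differently. Approaching it over a range of dataset sizes has a cost exponential in the precision. Certificates that count changes in a fixed list of classifiers cannot approach it at any cost.

In summary:

- We construct a polynomial-size ensemble whose zero-error certificate matches bagging's up to any fixed loss $\varepsilon$ in the gap, for all mixtures of modification, deletion, and insertion.
- We show that its gap requirement is optimal up to $O(\varepsilon)$ in the setting above, and that an exponential dependence on $1/\varepsilon$ is necessary when $1/\varepsilon\le k$ and $n$ is large.
- We prove a barrier at $\ln(3/2)\,n/k$ for the type of certificate used by partition ensembles.

The polynomial in our construction has large degree, and we make no claim of practicality. Proofs of the theorems are in the appendices.

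## 2 Certified Robustness with Zero Error

A training dataset $D$ is a finite nonempty set of examples, each encoded in $d$ bits, and $n=|D|$. A *subsample* is a list $\omega\in D^k$. A deterministic base learner trained on $\omega$ predicts the label $\mathcal A(\omega,\mathbf x)$ for a testing example $\mathbf x$.

**Data poisoning attacks:** As in Jia et al., the datasets reachable by poisoning $r$ examples form the set
$$B(D,r)=\{D':\max\{|D|,|D'|\}-|D\cap D'|\le r\}.$$

**The certificate of bagging:** Let $p_j$ be the probability that $\mathcal A(\omega,\mathbf x)=j$ for a uniform $\omega\in D^k$. For $u\in[0,1]$ and $v\ge0$, define
$$\Gamma_k(u,v)=\big(2(1-u)^k-(1-u+v)^k\big)_+,\qquad 
\Gamma_k(D,D')=\Gamma_k\Big(\frac{|D\setminus D'|}{|D|},\frac{|D'\setminus D|}{|D|}\Big).$$
Jia et al. show that bagging keeps its prediction on $D'$ if the gap between the two largest $p_j$ exceeds $1-\Gamma_k(D,D')$.

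**Subsampling rules:** A *subsampling rule* takes a public seed $\sigma$ and a dataset $D$, and returns a probability distribution $\mu_D$ on $D^k$. It sees neither $\mathcal A$ nor $\mathbf x$. We train one base classifier on each of the $N(D)$ subsamples in the support of $\mu_D$. The vote shares and the prediction are
$$\hat p_j=\mu_D\{\omega:\mathcal A(\omega,\mathbf x)=j\},\qquad h(D,\mathbf x)=\arg\max_j\hat p_j,$$
with ties broken by label order. Both are computed exactly. The attacker may know $\sigma$.

The gap needed to survive a change from $\mu$ to $\mu'$ is
$$\Lambda(\mu,\mu')=\min_{t\ge0}\|\mu-t\mu'\|_1\le 1.$$
Indeed, writing $\mu f=\sum_\omega\mu(\omega)f(\omega)$, linear programming duality gives
$$\Lambda(\mu,\mu')=\max\{\mu f:\ \|f\|_\infty\le1,\ \mu'f\le0\}.\tag{1}$$
Take $f$ to be the difference of the indicators of two labels. Then (1) shows that a gap above $\Lambda$ preserves the winner. Conversely, an optimal vertex of (1) takes values $\pm1$ on all subsamples but at most one. So, up to one split vote, some two-label base learner has gap $\Lambda$ under $\mu$ and loses or ties under $\mu'$.

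**Theorem 1 (Zero-Error Certificate).** *For every $k\ge1$ and $\varepsilon\in(0,1/2)$, there are a subsampling rule and a deterministic procedure $\mathrm{Check}(\sigma,D)$ with the following properties for every dataset $D$.*

*(a) For every seed, if Check passes, then for all datasets $D'$,*
$$\Lambda(\mu_D,\mu_{D'})\le 1-\Gamma_k(D,D')+\varepsilon.\tag{2}$$

*(b) For every deterministic $\mathcal A$ and every $\mathbf x$, with probability at least $1-\varepsilon$ over the seed, Check passes and $\|\hat p-p\|_2\le\varepsilon$.*

*(c) For every seed, $N(D)\le n^{1+o(1)}k^{O(1)}2^{\mathrm{poly}(1/\varepsilon)}$. The rule and Check run in time polynomial in this bound and $d$.*

Every $D'\in B(D,r)$ has $u,v\le r/n$, and $\Gamma_k$ is nonincreasing in both arguments (Lemma 1). This gives explicit poisoning sizes.

**Corollary 1.** *Suppose Check passes and the top label leads by $\hat\Delta>\varepsilon$. Put $\Delta=\hat\Delta-\varepsilon$. Then $h(D',\mathbf x)=h(D,\mathbf x)$ for all $D'\in B(D,r)$ whenever*
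$$r<n\big(1-(1-\Delta/2)^{1/k}\big).$$
*For attacks that only delete, $r<n(1-(1-\Delta)^{1/k})$ suffices. For attacks that only insert, $r<n((1+\Delta)^{1/k}-1)$ suffices.*

These are the formulas of Corollaries 1–3 of Jia et al.

**Tightness:** A rule could gain robustness by filling each subsample with copies of one example. To exclude this, we call a rule *$\varepsilon$-full on $D$* if the weight of the subsamples that contain a repeated example has expectation at most $\varepsilon$ over the seed.

**Theorem 2 (Tightness of the Gap Requirement).** *Let $\varepsilon\le1/2$. Fix realizable values of $|D|$, $|D'|$, and $|D\cap D'|$. Suppose that, for every pair with these sizes, a rule is $\varepsilon$-full on $D$ and $D'$ and satisfies $\Lambda(\mu_D,\mu_{D'})\le1-\gamma$ with probability at least $1-\varepsilon$. Then $\gamma\le\Gamma_k(D,D')+20\varepsilon$, regardless of the number of base classifiers.*

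**Theorem 3 (Number of Base Classifiers).** *(a) If (2) holds for all $D'$, then $N(D)\ge(1-\varepsilon)n/k$.*

*(b) Let $\varepsilon\le1/50$ and $n\ge k^2/\varepsilon$. Suppose that, for every $D$ with $n/2\le|D|\le n$, a rule is $\varepsilon$-full on $D$ and satisfies (2) with probability at least $1-\varepsilon$ for each fixed nonempty $D'\subset D$. Then every $D$ of size $n$ has*
$$\mathbb E\,N(D)\ge\tfrac12\exp\Big(\tfrac18\min\big\{2k,\lfloor 1/(50\varepsilon)\rfloor\big\}\Big).$$

The last theorem concerns ensembles with a fixed list of *slots*. Slot $o$ has a fixed weight and is trained on a subset $\omega_o(D)\subseteq D$, which may be any function of $D$. The weights sum to one. A *slot certificate* assumes that the attacker controls every slot whose subset changes. It can therefore hold only if at least half of the weight is unchanged. The certificates of DPA, FA, and hash bagging are of this type.

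**Theorem 4 (Barrier for Fixed Slots).** *Obtain $D$ and $D'$ independently from a set of $n$ examples by dropping each example independently with probability $\rho\in(0,1)$. Let $q=(1-\rho)^k$. The expected weight of the slots with $\omega_o(D)=\omega_o(D')$ and $|\omega_o(D)|\ge k$ is at most $q/(2-q)$.*

*Consequently, suppose $k\to\infty$, $n/k\to\infty$, and all but $o(1)$ of the expected weight lies on slots with at least $(1-o(1))k$ examples. For any fixed $\eta>0$ and $\rho=(\ln\frac32+\frac\eta2)/k$, no slot certificate certifies $(\ln\frac32+\eta)\,n/k$ poisoned examples at $D$ with probability $1-o(1)$.*

**Remark 1:** Check depends on neither $\mathcal A$ nor $\mathbf x$. One successful run validates the certificates of all base learners and all testing examples, even adaptively chosen ones. A dataset crafted from the seed may make Check fail, but it cannot produce a false certificate. Inequality (2) covers $D'$ whether or not Check passes on $D'$.

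**Remark 2:** The lower bounds apply to our own rule. Using Theorem 1(b) with the learner that reports whether its subsample has a repeat shows that the rule is $(2\varepsilon+k^2/(2|D|))$-full.

**Remark 3:** Suppose $\log^2n\le k\le n^{1/3}$. By Theorems 1 and 3, the least $\varepsilon$ for which properties (a) and (b) of Theorem 1 are attainable with polynomially many classifiers lies between $\Omega(1/\log n)$ and $(\log n)^{-\Omega(1)}$.

## 3 Computing the Subsamples and the Certificate

The rule works with sets of *tokens*. A token is a string that encodes a list of training examples and some bookkeeping labels. All tokens in one set have the same length. The procedure Reduce joins tokens into groups of $b$, so that choosing $k$ old tokens becomes choosing $\lceil k/b\rceil$ new ones. Once $k$ is small, the procedure Finish assigns the weights.

We keep $b$ far below $k$. Then almost every component of the random graph used by Reduce sees at most one poisoned token, and the effects of single tokens can be checked one at a time.

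**Preprocessing:** Both procedures begin as follows. The input is a token set $S$. The parameters are integers $R,W$ and a rational $\beta>1$.

1. Replace $S$ by $\tilde S=S\times[R]$, and let $a=|\tilde S|$.
2. Read a uniform shift $s_0\in\{0,\dots,W-1\}$ from the seed. Let $a^*$ be the largest power $\beta^j\le a$ with $j\equiv s_0\pmod W$. Thus $1\le a/a^*<\beta^W$.
3. Choose a number $M$ of *cells* as a function of $a^*$. Read a hash function $H$ into $[M]$ under which any two tokens collide with probability at most $2/M$. A random linear map onto $\lfloor\log_2M\rfloor$ bits suffices.
4. Let $S^\circ$ be the set of tokens of $\tilde S$ that are alone in their cells, and let $a^\circ=|S^\circ|$.

The seed is a table of independent entries. It has one shift for each level of the recursion. It has one hash function and one collection of random permutations for each level, token length, and value of $a^*$. A run reads only the entries it needs.

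**Reducing the subsample size:** Let $k$ exceed a sufficiently large absolute constant. Set
$$b=\lfloor k^{1/11}\rfloor,\quad w=b^2,\quad K=b^6,\quad L=bw^2k^3.$$
Preprocess with $R=k^3$, $\beta=1+1/k$, and $W=\lfloor k/b\rfloor$, and take
$$m=\lceil a^*/(bw)\rceil,\qquad M=mL,\qquad T=k^{11}\lceil\log_2M\rceil.$$

Consider a multigraph with $m$ components. Each component has $b+1$ layers of $w$ vertices. Any two vertices in consecutive layers are joined by $k^3$ parallel edges, so a component has $L$ edges. A *path* consists of $b$ edges leading from the first layer to the last.

For each $\tau\in[T]$, read a uniform bijection $\pi_\tau$ from cells to edges. In round $\tau$, a token $z\in S^\circ$ *opens* the edge $\pi_\tau(H(z))$. The output $\mathrm{Reduce}(S)$ contains the token $(\tau,z_1,\dots,z_b)$ whenever $z_1,\dots,z_b$ open the successive edges of a path in round $\tau$ and its component has at most $K$ open paths.

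**Checking a reduction:** Put $\kappa=a^\circ/(mbw)$. For a cell $i$ and a round $\tau$, temporarily open $\pi_\tau(i)$ if it is closed. Let $Z_\tau(i)$ count the open paths through that edge, and let $Y_\tau(i)$ count the open paths in its component. Let $G_\tau$ be the $M\times M$ zero-one matrix recording which pairs of cells lie in the same component. Let $J$ be the all-ones matrix. We test four conditions.

- **(C1)** All sizes in $[(1-b/k)a,(1+b/k)a]$ round to $a^*$, and $a^\circ\ge(1-k^{-2})a$.
- **(C2)** Every cell $i$ has $\sum_\tau\min\{Z_\tau(i),K\}\le(1+1/b)T\kappa^{b-1}$ and $|\{\tau:Y_\tau(i)>K\}|\le T/b^7$.
- **(C3)** $|\mathrm{Reduce}(S)|\ge(1-1/b)Tmw\kappa^b$.
- **(C4)** $\frac1T\sum_\tau(G_\tau-I)\preceq J/m+I/k$.

Paths are counted by dynamic programming, and (C4) is a semidefiniteness test on a rational matrix. All four tests are exact and take polynomial time.

**Assigning the weights:** Finish takes $S$, $k$, and a number $\delta\le1/4$ with $1/\delta$ an integer. Set
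$$W=\delta^{-2},\qquad\lambda_0=\frac{\delta^2}{8k2^W},\qquad\theta=\frac{\delta^2\lambda_0^k}{k^2}.$$
Preprocess with $R=1/\theta$ and $\beta=2$. Let $M$ be the least power of $4$ that is at least $k2^Wa^*/\delta^2$.

For every square $M$, the Margulis–Gabber–Galil graph is an explicit $8$-regular multigraph on $M$ vertices with second eigenvalue at most $5\sqrt2$ (Hoory et al., 2006, Theorem 8.2). A power of its lazy walk is a symmetric stochastic matrix $P$ with $\|P-J/M\|_{\rm op}\le\theta$ and $\theta^{-O(1)}$ nonzero entries per row. Relabel its vertices by a uniform permutation from the seed. Give each list in $(S^\circ)^k$ the weight
$$\varphi(z_1,\dots,z_k)=\frac1M\sum_{y\in[M]}\prod_{j=1}^kP(y,H(z_j)),$$
and normalize. The accompanying test is:

- **(C5)** All sizes in $[\delta a,2a]$ round to $a^*$, and $a^\circ\ge(1-\delta/k)a$.

**Complete algorithm:** Let $1/\delta=\lceil C/\varepsilon^2\rceil$ for a large absolute constant $C$.

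> **Algorithm 1.** Input: $\sigma$, $D$, $k$, $\varepsilon$.
>
> 1. Set $S\leftarrow D$.
> 2. While $k>\delta^{-22}$: test (C1)–(C4), set $S\leftarrow\mathrm{Reduce}(S)$, and set $k\leftarrow\lceil k/b\rceil$.
> 3. Test (C5) and run Finish.
> 4. Decode each weighted list level by level: drop the labels, concatenate the groups, and truncate to that level's value of $k$.
> 5. Return the resulting distribution $\mu_D$. Check passes if every test passed.

If any intermediate set is empty, Check fails and $\mu_D$ is the point mass on the lexicographically first list in $D^k$.

## 4 Comparison with Existing Certificates

The table gives certified poisoning sizes in units of $n/k$, for large $k$. Each method is evaluated at the same vote gap $\Delta$. For DPA and FA, $k$ is the average number of examples per base classifier.

| Method | Zero error | Modification | Insertion | Deletion |
|---|---|---|---|---|
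| DPA | yes | $\Delta/4$ | $\Delta/2$ | $\Delta/2$ |
| FA (upper bound) | yes | $\frac{\Delta}{2+2\Delta}$ | $\frac{\Delta}{1+\Delta}$ | $\frac{\Delta}{1+\Delta}$ |
| Bagging, Monte Carlo | no | $-\ln(1-\frac\Delta2)$ | $\ln(1+\Delta)$ | $-\ln(1-\Delta)$ |
| Corollary 1 | yes | $-\ln(1-\frac{\Delta-\varepsilon}2)$ | $\ln(1+\Delta-\varepsilon)$ | $-\ln(1-\Delta+\varepsilon)$ |

FA's certificate uses the pattern of votes as well as the gap, and its row bounds the most favorable pattern. Theorem 2 of Wang et al. (2022) charges $t$ insertions or deletions the sum of the $t$ largest entries of a list whose mean is $(1+\Delta)k/n$. It counts a modification twice.

For each fixed $\Delta>0$ and sufficiently small $\varepsilon$, the last row exceeds the first two in every column. For modifications at $\Delta=1$, the ratio tends to $4\ln2\approx2.77$. By Theorem 4, no refinement of slot certificates can close this difference, since $\ln(3/2)\approx0.405$ and $\ln2\approx0.693$.

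## 5 Related Work

The closest works are DPA and FA, which obtain zero-error certificates from finite ensembles. FA approximates an infinite random-selection ensemble, but within fixed slots. Chen et al. (2022) certify many predictions jointly for hash-based bagging. Rezaei et al. (2023) replace the plurality vote by a run-off election. Other aggregation methods such as theirs lie outside Theorems 2 and 3. Mohgaonkar et al. (2026) strengthen partition certificates against label poisoning using white-box knowledge of the base learner. Rose and Oprea (2026) recover the bagging certificate within a general framework based on $f$-divergences. Our Theorem 2 extends the tightness theorem of Jia et al. from uniform subsampling to arbitrary full subsampling rules.

Our construction draws on similarity search. Christiani and Pagh (2017) map a set to the surviving paths of a branching process, and show that this can preserve overlap better than MinHash. Their guarantee concerns sets fixed before the hash functions are drawn. Ahle (2017) gives Las Vegas constructions in which similar sets always share a bucket. A vote needs more than this: it needs a nearly optimal *fraction* of shared outputs for every neighboring set. Kutzkov and Pagh (2014) sample $k$-subsets consistently in time about $n^{\lceil k/2\rceil}$. The proof of Theorem 4 extends the ranking argument of Bavarian et al. (2016) for correlated sampling from elements to subsets.

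## 6 Conclusion

For deterministic base learners, the Monte Carlo error in bagging's certificate can be removed in polynomial time at any fixed loss in the vote gap. Among plurality votes over full subsamples, the resulting gap requirement is nearly optimal, and driving the loss to zero across dataset sizes requires exponentially many classifiers. Two questions remain open: whether the seed can be removed altogether, and whether an ensemble of practical size can pass the $\ln(3/2)$ barrier.

## References

- T. D. Ahle. Optimal Las Vegas locality sensitive data structures. FOCS, 2017.
- M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest, and M. Sudan. The optimality of correlated sampling. arXiv:1612.01041, 2016.
- L. Breiman. Bagging predictors. Machine Learning, 1996.
- R. Chen, Z. Li, J. Li, C. Wu, and J. Yan. On collective robustness of bagging against data poisoning. ICML, 2022.
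- T. Christiani and R. Pagh. Set similarity search beyond MinHash. STOC, 2017.
- T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc., 1960.
- S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. Bull. AMS, 2006.
- J. Jia, X. Cao, and N. Z. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. arXiv:2008.04495, 2020.
- K. Kutzkov and R. Pagh. Consistent subset sampling. arXiv:1404.4693, 2014.
- A. Levine and S. Feizi. Deep partition aggregation: provable defense against general poisoning attacks. ICLR, 2021.
- A. Mohgaonkar, L. Gosch, M. Sabanayagam, D. Ghoshdastidar, and S. Günnemann. Exact certification of neural networks and partition aggregation ensembles against label poisoning. arXiv:2604.11416, 2026.
- K. Rezaei, K. Banihashem, A. Chegini, and S. Feizi. Run-off election: improved provable defense against data poisoning attacks. ICML, 2023.
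- E. Rose and A. Oprea. A certified robustness framework for backdoor poisoning attacks using $f$-divergences. arXiv:2610.34934, 2026.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- W. Wang, A. Levine, and S. Feizi. Improved certified defenses against data poisoning with (deterministic) finite aggregation. ICML, 2022.

## A Proof of Theorem 1

All implied constants are absolute. A *test function* takes values in the unit ball of a Euclidean space. For a test function $f$ on $S^k$, let $\bar f(S)$ be its uniform average. We evaluate $f$ on replicated tokens by dropping the replica index, so $\bar f(\tilde S)=\bar f(S)$. Replication also preserves $\Gamma_k$.

### A.1 Preliminary lemmas

**Lemma 1.** *Let $\Gamma_\infty(s,t)=e^{-s}(2-e^t)_+$ for $s,t\ge0$.*

1. *$\Gamma_k$ is nonincreasing and $2k$-Lipschitz in each argument. $\Gamma_\infty$ is nonincreasing and $2$-Lipschitz in each argument.*
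2. *If $\Gamma_k(u,v)>\eta\ge0$, then $(1-u)^k>\eta$ and $kv<1$.*
3. *$\Gamma_k(u+t,v-t)\ge\Gamma_k(u,v)$ for $0\le t\le\min\{v,1-u\}$.*
4. *$|\Gamma_k(u,v)-\Gamma_\infty(ku,kv)|\le4/k$.*

*Proof.* We have $\Gamma_k(1,v)=0$. For $u<1$,
$$\Gamma_k(u,v)=(1-u)^k\Big(2-\big(1+\tfrac v{1-u}\big)^k\Big)_+.$$
This gives monotonicity and part 2. The Lipschitz bounds follow by differentiating where the functions are positive, since there $(1-u+v)^k<2$ and $e^t<2$.

For part 3, the derivative of $2(1-u-t)^k-(1-u+v-2t)^k$ in $t$ is
$$2k\big[(1-u+v-2t)^{k-1}-(1-u-t)^{k-1}\big]\ge0.$$

For part 4, neither function changes if the subtracted term is truncated at $2$. For $z\in[-1,0]$ we have $|(1+z)^k-e^{kz}|\le1/k$. For $z\in[0,1/k]$ the difference is at most $ekz^2/2\le2/k$. For $z\ge1/k$ both quantities are at least $2$. Apply these bounds with $z=-u$ and $z=v-u$. ∎

**Lemma 2 (Preprocessing).**

1. *The rounding is nonconstant on $[a_-,a_+]$ with probability at most $(1+\log_\beta(a_+/a_-))/W$.*
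2. *Given the shift, $\mathbb E(1-a^\circ/a)\le2a/M$.*
3. *Suppose $a^\circ\ge(1-\eta)a$ with $\eta\le1/2$, and $S'$ is preprocessed with the same $H$. Then $\Gamma_k(S^\circ,S'^\circ)\ge\Gamma_k(S,S')-12k\eta$.*

*Proof.* Each power of $\beta$ in the interval is a rounding boundary with probability $1/W$, which gives part 1. Part 2 is a union bound over the other tokens.

For part 3, let $u,v$ be the deletion and insertion fractions of $(S,S')$. By Lemma 1(2), we may assume $v\le1$. Let $ta$ be the number of tokens in $S^\circ\setminus S'^\circ$ that were not deleted. Each of them shares its cell with an inserted token. These inserted tokens are distinct and lie outside $S'^\circ$. Hence $t\le\min\{v,1-u\}$. Moreover, every token of $S'^\circ\setminus S^\circ$ was either inserted or belongs to $\tilde S\setminus S^\circ$. Therefore
$$|S^\circ\setminus S'^\circ|\le(u+t)a,\qquad|S'^\circ\setminus S^\circ|\le(v-t+\eta)a.$$
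After division by $a^\circ$, the two fractions are at most $u+t+2\eta$ and $v-t+4\eta$. Parts 1 and 3 of Lemma 1 complete the proof. ∎

**Lemma 3 (Symmetry).** *Fix $S^\circ$. Let $\nu$ be a random distribution on $(S^\circ)^k$ whose law is invariant under permutations of $S^\circ$. Given $\nu$, draw $\omega,\omega'$ independently from it. If their $2k$ entries contain a repeat with probability at most $\eta$, then every fixed test function satisfies*
$$\mathbb E\|\nu f-\bar f(S)\|\le O\big(\sqrt{\eta+k^2/a^\circ}\big)+2k(1-a^\circ/a).$$

*Proof.* Conditioned on having no repeat, $(\omega,\omega')$ is uniform over all lists without repeats. The same is true of $2k$ independent uniform tokens. So the two laws are within total variation distance $\eta+2k^2/a^\circ$. We have
$$\mathbb E\|\nu f-\bar f(S^\circ)\|^2=\mathbb E\langle f(\omega)-\bar f(S^\circ),\,f(\omega')-\bar f(S^\circ)\rangle.$$
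The inner product is at most $4$ in absolute value and has mean zero for independent uniform tokens. This gives the first term. The second term bounds $\|\bar f(S^\circ)-\bar f(\tilde S)\|$. ∎

### A.2 Analysis of Reduce

Let $k_1=\lceil k/b\rceil$ and $S_1=\mathrm{Reduce}(S)$. A test function $f$ on $S^k$ induces, by decoding, a test function $f_1$ on $S_1^{k_1}$.

**Lemma 4.** *For all sufficiently large $k$ and every nonempty $S$:*

1. *If (C1)–(C4) hold, then every $S'$ satisfies $\Gamma_{k_1}(S_1,\mathrm{Reduce}(S'))\ge\Gamma_k(S,S')-O(b^{-1/2})$.*
2. *(C1)–(C4) hold with probability $1-O(1/b)$.*
3. *Conditioned on (C1)–(C4), $\mathbb E\|\bar f_1(S_1)-\bar f(S)\|=O(k^{-1/2})$.*
4. *For every seed, $|S_1|\le k^{15}|S|\lceil\log_2(k^7|S|)\rceil$.*

*Proof.* Part 4 follows from $|S_1|\le TmK$, together with $m\le k^3|S|$, $K\le k$, and $L\le k^4$.

We have $1\le a/a^*\le e^{1/b}$ and $a\ge k^3$. Under (C1), this gives $1-O(k^{-2})\le\kappa\le e^{1/b}$. In particular,
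$$1/2\le\kappa^j\le3\qquad(0\le j\le b).$$

**Bounding the effect of every attack:** We may assume $\Gamma_k(S,S')>1/b$. Then $S$ and $S'$ intersect, so their tokens have the same length. By Lemma 1(2), $|S'|/|S|\in[1-b/k,1+b/k]$. By (C1), the two runs therefore use the same $a^*$, $H$, and $\pi_\tau$.

Lemma 2 gives $\Gamma_k(S^\circ,S'^\circ)\ge\Gamma_k(S,S')-12/k$. We may again assume that the left side exceeds $1/b$. The deletion and insertion fractions $u,v$ of $(S^\circ,S'^\circ)$ then satisfy
$$u+v\le(1+\ln b)/k\le\sqrt b/k.$$

Let $Q$ be the set of cells whose contents differ between $S^\circ$ and $S'^\circ$, so $|Q|\le(u+v)a^\circ$. Each pair consisting of a round $\tau$ and a component falls into one of three cases.

- The component contains no cell of $Q$. Its output is unchanged.
- It contains exactly one cell $i\in Q$, and $Y_\tau(i)\le K$. Neither run exceeds the cap $K$. The component loses $Z_\tau(i)\le K$ outputs if cell $i$ lost a token, and none otherwise. It gains $Z_\tau(i)$ outputs if cell $i$ gained a token, and none otherwise.
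- In any other case, it loses at most $K$ outputs and gains at most $K$.

By (C2) and (C4), the number of pairs in the third case is at most
$$\frac{T|Q|}{b^7}+\sum_\tau\mathbf 1_Q^\top(G_\tau-I)\mathbf 1_Q\le T|Q|\Big(\frac1{b^7}+\frac{|Q|}m+\frac1k\Big)=O\Big(\frac{T|Q|}{b^7}\Big).$$
Here we used $|Q|/m\le\kappa bw\sqrt b/k\le3b^{-7.5}$. Bounding the second case by (C2), the total number of lost outputs is at most
$$(1+1/b)T\kappa^{b-1}ua^\circ+O\big(T(u+v)a^\circ/b\big).$$
The same bound, with $v$ in the first term, holds for gained outputs.

By (C3), $|S_1|\ge(1-1/b)T\kappa^{b-1}a^\circ/b$. The new deletion and insertion fractions therefore satisfy $u_1\le bu+O(u+v)$ and $v_1\le bv+O(u+v)$. Thus
$$k_1u_1\le ku+O(b^{-1/2}),\qquad k_1v_1\le kv+O(b^{-1/2}).$$
Parts 1 and 4 of Lemma 1 now give part 1.

**Showing that the tests pass:** We have $a/M\le k^{-3}$. By Lemma 2 and Markov's inequality, (C1) fails with probability $O(b^2/k)$. Fix a shift and a hash function satisfying (C1).

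Open a uniformly random set of $s\in\{a^\circ,a^\circ+1\}$ edges, and put $\lambda=s/M$. Any $j$ specified edges are all open with probability between $(1-j^2/s)\lambda^j$ and $\lambda^j$. Also,
$$\kappa\le\lambda wk^3\le\kappa(1+O(k^{-3})).$$
Let $X$ be the number of open paths in a fixed component. The component has $w(wk^3)^b$ paths, so
$$\mathbb EX=w\kappa^b\big(1+O(b^2/k^3)\big).\tag{3}$$

For the second moment, choose two paths in the component independently and uniformly. Let $\chi_j$ indicate that they use the same vertex in layer $j$, for $0\le j\le b$. These indicators are independent with mean $1/w$. Given the vertices, the paths share their $j$th edge with probability $\chi_{j-1}\chi_j/k^3$, independently over $j$. Each shared edge contributes a factor $1/\lambda$, and $1/(\lambda k^3)\le w/\kappa$. Since $\kappa^{-b}\le2$,
$$\mathbb EX^2\le O(w^2)\;\mathbb E\prod_{j=1}^b(1+w\chi_{j-1}\chi_j).$$
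Expand the product. A subset of $[b]$ consisting of $t$ maximal intervals contributes exactly $w^{-t}$. There are at most $b^2$ intervals, so the sum is at most $(1+1/w)^{b^2}\le e$. Hence
$$\mathbb EX^2=O(w^2).\tag{4}$$

Now fix a cell $i$. After $\pi_\tau(i)$ is opened, the open edges form a uniform set of size $s\in\{a^\circ,a^\circ+1\}$, and $\pi_\tau(i)$ is a uniform member of that set. Each open path has $b$ edges, so (3) gives
$$\mathbb EZ_\tau(i)=\frac{bm\,\mathbb EX}s=\kappa^{b-1}\big(1+O(b^2/k^3)\big).$$

Let $X'$ be the number of open edges in the fixed component. Given that two specified paths are open, every other edge is open with probability at most $\lambda$. Thus $\mathbb E[X'X^2]\le(2b+s/m)\,\mathbb EX^2$. By (4),
$$\Pr(Y_\tau(i)>K)=\frac ms\,\mathbb E[X'\mathbf 1_{X>K}]=O(w^2/K^2)=O(b^{-8}).$$
Finally, with $s=a^\circ$,
$$\mathbb E[X\mathbf 1_{X\le K}]\ge\mathbb EX-\mathbb EX^2/K\ge w\kappa^b\big(1-O(b^{-4})\big).$$

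Divide the inequalities in (C2) by $T$ and the one in (C3) by $Tm$. Each of these $2M+1$ inequalities concerns an average of $T$ independent variables in $[0,K]$. In each case the mean satisfies the inequality with slack at least $b^{-7}/2$. By Hoeffding's inequality, each fails with probability at most $\exp(-T/(2b^{26}))\le M^{-k}$.

For (C4), we have
$$\mathbb E(G_\tau-I)=\tfrac{L-1}{M-1}(J-I)\preceq J/m.$$
Since $0\preceq G_\tau\preceq LI$, we also have $\|G_\tau-\mathbb EG_\tau\|_{\rm op}\le L$. We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3): for $T$ independent, centered, symmetric $M\times M$ matrices of norm at most $L$, the largest eigenvalue of their sum exceeds $t$ with probability at most $Me^{-t^2/(8TL^2)}$. With $t=T/k$, this is at most $M^{1-k/8}$. A union bound proves part 2.

**Comparing with uniform subsampling:** Condition on the shift, on $H$, and on (C1)–(C4). Let $\nu$ be the law of the first $k$ tokens in the concatenation of $k_1$ independent uniform members of $S_1$.

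Compose all the $\pi_\tau$ with one permutation of the cells $H(S^\circ)$. This preserves their joint law and the tests, and it relabels the output tokens. Hence the law of $\nu$ is permutation invariant.

A path has no repeated token. By (C2) and (C3), each token occurs in an $O(b/a^\circ)$ fraction of $S_1$. So $2k_1$ independent members of $S_1$ contain a repeated token with probability $O(k_1^2b^2/a^\circ)=O(1/k)$. Lemma 3 gives part 3. ∎

### A.3 Analysis of Finish

**Lemma 5.** *Let $\nu_S$ be the distribution returned by Finish on a nonempty $S$. For every $k\ge1$:*

1. *If (C5) holds, then every $S'$ satisfies $\Lambda(\nu_S,\nu_{S'})\le1-\Gamma_k(S,S')+O(\delta)$. Here $\nu_{S'}$ may be arbitrary if $S'^\circ$ is empty.*
2. *(C5) holds with probability $1-O(\delta)$.*
3. *Conditioned on (C5), $\mathbb E\|\nu_Sf-\bar f(S)\|=O(\delta)$ for every fixed test function $f$.*
4. *The support of $\nu_S$ has size at most $|S|\,2^{\mathrm{poly}(k/\delta)}$.*

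*Proof.* The choice of $M$ gives $2\lambda_0\le a/M\le\delta^2/k$. Part 2 follows from Lemma 2 and Markov's inequality. At most $M\theta^{-O(k)}$ lists have positive weight, and they can be enumerated row by row. This gives part 4.

Assume (C5), and put $\lambda=a^\circ/M\ge\lambda_0$. For a set $U$ of tokens in distinct cells, the total weight of $U^k$ is
$$\Phi(U)=\frac1M\sum_y\big((P\mathbf 1_{H(U)})(y)\big)^k.$$
The map $t\mapsto t^k$ is $k$-Lipschitz on $[0,1]$. By Cauchy–Schwarz and the spectral bound on $P$,
$$\big|\Phi(U)-(|U|/M)^k\big|\le k\theta\le\delta^2\lambda^k.\tag{5}$$

For part 1, we may assume $\Gamma_k(S,S')>\delta$. Then the sets intersect and $|S'|/|S|\in[\delta,2]$, so both runs use the same $H$ and $P$. Lemma 2 gives
$$\Gamma^\circ:=\Gamma_k(S^\circ,S'^\circ)\ge\Gamma_k(S,S')-12\delta.$$
If $\Gamma^\circ=0$, the claim follows from $\Lambda\le1$. Otherwise, by (5), the $\ell_1$ distance between the unnormalized weights is
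$$\Phi(S^\circ)+\Phi(S'^\circ)-2\Phi(S^\circ\cap S'^\circ)\le\lambda^k(1-\Gamma^\circ+4\delta^2).$$
Dividing by $\Phi(S^\circ)\ge(1-\delta^2)\lambda^k$ bounds $\Lambda$ as claimed.

For part 3, condition on the shift and on $H$. The random relabeling of $P$ makes the law of $\nu_S$ permutation invariant. Since $M\ge1/\theta$, all entries of $P$ are at most $2\theta$. So the lists in which two specified positions agree have total weight at most $2\theta$. The lists with a specified token in a specified position have total weight at most $1/M\le\theta$. Two independent draws therefore contain a repeat with probability $O(k^2\theta/\lambda^k)=O(\delta^2)$. Also $k^2/a^\circ\le2k^2\theta=O(\delta^2)$. Apply Lemma 3. ∎

### A.4 Combining the levels

Let $k^{(0)}=k,k^{(1)},\dots$ be the values at which Algorithm 1 calls Reduce. For large $C$, Lemma 4 applies to all of them, and
$$k^{(\ell+1)}\le(k^{(\ell)})^{11/12}\le k^{(\ell)}/2.$$
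Hence there are $O(\log\log k)$ levels, and
$$\prod_\ell k^{(\ell)}\le k^{12},\qquad\sum_\ell(k^{(\ell)})^{-1/22}=O(\delta).$$

For (a), apply Lemma 4(1) at each level and then Lemma 5(1). The total loss is $O(\delta)\le\varepsilon$. Decoding is the same map for all datasets, so it cannot increase $\Lambda$. If the run on $D'$ reaches an empty set, the same inequalities give $\Gamma_k(D,D')=O(\delta)$, and (2) holds because $\Lambda\le1$.

For (b), let $f(\omega)$ be the standard basis vector indexed by $\mathcal A(\omega,\mathbf x)$. Then $\bar f(D)=p$ and $\mu_Df=\hat p$. Each level uses seed entries that are independent of its input. Summing parts 2 and 3 of Lemmas 4 and 5 over the levels gives
$$\Pr(\text{Check fails})=O(\delta),\qquad\mathbb E\big[\mathbf 1_{\rm pass}\|\hat p-p\|_2\big]=O(\delta).$$
Since $\delta\le\varepsilon^2/C$, Markov's inequality proves (b).

For (c), Lemma 4(4) implies the crude bound $|S_1|\le k^{23}|S|^2$. Over $O(\log\log k)$ levels, every logarithmic factor in Lemma 4(4) is therefore at most $(\log nk)^{O(1)}$. So the input to Finish has size at most
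$$n\,k^{180}(\log nk)^{O(\log\log k)}=n^{1+o(1)}k^{O(1)}.$$
Finish is called with subsample size at most $\delta^{-22}$, so it multiplies this bound by $2^{\mathrm{poly}(1/\varepsilon)}$. The product of the group sizes $b$ is $O(k)$, so all tokens have polynomial length. Every step and every test takes time polynomial in these quantities. ∎

## B Proof of Theorem 2

We may assume $\gamma>0$. Choose $(D,D')$ uniformly among the pairs with the given sizes, independently of the seed. Put $U=(D\cap D')^k$, $y=\mu_D(U)$, and $y'=\mu_{D'}(U)$. Outside $U$, the two distributions have disjoint supports. Therefore
$$\Lambda(\mu_D,\mu_{D'})\ge\min_{t\ge0}\big[1-y+|y-ty'|+t(1-y')\big]=1-\psi(y,y'),$$
where $\psi(y,y')=y(2-1/y')_+$ and $\psi(y,0)=0$.

Let $\alpha=(|D\cap D'|/|D|)^k$ and $\alpha'=(|D\cap D'|/|D'|)^k$. Given $D$ and the seed, the intersection is a uniform subset of $D$ of its size. It contains a given list of $k$ distinct examples with probability at most $\alpha$. Fullness gives $\mathbb Ey\le\alpha+\varepsilon$, and likewise $\mathbb Ey'\le\alpha'+\varepsilon$.

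The event $\mathcal E=\{\psi(y,y')\ge\gamma\}$ has probability at least $1-\varepsilon$. Hence
$$\mathbb E[y\mid\mathcal E]\le\alpha+4\varepsilon,\qquad\mathbb E[y'\mid\mathcal E]\le\alpha'+4\varepsilon.$$
The set $\{\psi\ge\gamma\}$ is convex, because $\ln y+\ln(2-1/y')$ is concave. So it contains the pair of conditional means. On $[0,1]^2$, the function $\psi$ is nondecreasing, $1$-Lipschitz in $y$, and $4$-Lipschitz in $y'$. Thus
$$\gamma\le\psi(\alpha,\alpha')+20\varepsilon=\Gamma_k(D,D')+20\varepsilon.\qquad∎$$

## C Proof of Theorem 3

**Part (a):** We may assume $N=N(D)<n$. Form $D'$ by deleting one example from each subsample in the support of $\mu_D$. The two supports are disjoint, so $\Lambda=1$. By (2), $\varepsilon\ge(1-N/n)^k\ge1-kN/n$.

**Part (b):** We delete random batches of examples. We show that (2) forces most of the weight to stay on the original subsamples, although only an exponentially small fraction of them survive.

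Let $r=\lfloor n/(4k)\rfloor\ge n/(8k)$ and $\ell=\min\{2k,\lfloor1/(50\varepsilon)\rfloor\}$. Put $D_0=D$. For $j<\ell$, obtain $D_{j+1}$ by deleting $r$ uniformly random examples from $D_j$, independently of the seed. All these datasets have size at least $n/2$. Write $\mu_j=\mu_{D_j}$.

Fix $j<\ell$, and let $q=(|D_{j+1}|/|D_j|)^k\ge1/2$. Let $\tilde q$ be the probability that a given list of $k$ distinct examples survives this step. A uniform list has a repeat with probability at most $k^2/n\le\varepsilon$, so $q-\varepsilon\le\tilde q\le q$.

Let $\nu$ be the restriction of $\mu_j$ to $D_{j+1}^k$, and let $y$ be its mass. Fullness gives $\mathbb Ey\le q+\varepsilon$. For the minimizing $t$,
$$\Lambda(\mu_j,\mu_{j+1})=1-y+\zeta,\qquad\zeta=\|\nu-t\mu_{j+1}\|_1.$$
With probability at least $1-\varepsilon$ we have $\Lambda\le1-q+\varepsilon$, and hence $y\ge q-\varepsilon$. It follows that $\mathbb E\Lambda\le1-q+2\varepsilon$ and $\mathbb E(q-y)_+\le2\varepsilon$. Therefore
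$$\mathbb E\zeta\le3\varepsilon,\qquad\mathbb E|y-q|=\mathbb E(y-q)+2\,\mathbb E(q-y)_+\le5\varepsilon.$$
Since $|t-y|\le\zeta$, we obtain
$$\mathbb E\|\nu-q\mu_{j+1}\|_1\le\mathbb E\big[2\zeta+|y-q|\big]\le11\varepsilon.\tag{6}$$

Let $F$ be the set of lists without repeats in the support of $\mu_0$, and put $s_j=\mathbb E\mu_j(F)$. Then $s_0\ge1-\varepsilon$ and $\mathbb E\nu(F)=\tilde qs_j$. By (6), $qs_{j+1}\ge qs_j-12\varepsilon$, so $s_{j+1}\ge s_j-24\varepsilon$. Thus
$$s_\ell\ge1-\varepsilon-24\varepsilon\ell\ge1/2.$$
On the other hand, $\mu_\ell(F)$ is at most the number of members of $F$ that survive all $\ell$ steps. Hence
$$\tfrac12\le s_\ell\le\mathbb EN(D)\,(1-\ell r/n)^k\le\mathbb EN(D)\,e^{-\ell/8}.\qquad∎$$

## D Proof of Theorem 4

Fix the seed, if there is one, and a slot $o$. List the possible values of $\omega_o(D)$ that have at least $k$ examples in order of decreasing probability $\pi_1\ge\pi_2\ge\cdots$, and pad the sequence with zeros.

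Each listed subset is contained in $D$ with probability at most $q$. Harris's inequality states that decreasing events are positively correlated under a product measure (Harris, 1960). So with probability at least $(1-q)^j$, none of the first $j$ subsets is contained in $D$. Writing $g_i=q(1-q)^{i-1}$, we get
$$\sum_{i\le j}\pi_i\le1-(1-q)^j=\sum_{i\le j}g_i\qquad\text{for all }j.$$
Both sequences are nonnegative and nonincreasing. Summation by parts, applied twice, gives
$$\sum_i\pi_i^2\le\sum_i\pi_ig_i\le\sum_ig_i^2=\frac q{2-q}.$$
Since $D$ and $D'$ are independent and identically distributed, the left side is the probability that the slot is unchanged and has at least $k$ examples. Averaging over slots and seeds proves the first claim.

For the second claim, apply the first with $(1-o(1))k$ in place of $k$. Then $q\to\frac23e^{-\eta/2}<\frac23$. So the expected weight of unchanged slots is at most $\frac12-c_\eta+o(1)$ for some $c_\eta>0$.

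Let $r=(\ln\frac32+\eta)n/k$. Since $n/k\to\infty$, with probability $1-o(1)$ each of $D$ and $D'$ drops at most $r$ examples, and then $D'\in B(D,r)$. If a slot certificate certified $r$ at $D$ with probability $1-o(1)$, the expected unchanged weight would be at least $\frac12-o(1)$. This is a contradiction. ∎
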